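# Testing the Waters: The price of action feedback against followers with memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbar and Langbort showed that a Stackelberg leader can learn against quantal responding followers who react to a weighted average of her commitments, provided that each follower's type is revealed. They left partial feedback open. We study a leader who sees only the followers' actions, under arbitrary non-increasing memory weights. Let $W(m)$ be the share of weight on the last $m$ commitments, and let $P_r$ be the $r$-th iterate, starting from $1$, of the map $\ell\mapsto\min_{m\ge \ell} m/W(m)^2$.

Consider a fixed $2\times2$ coordination game whose $K\ge3$ types have distinct biases of both signs. If the current commitment carries at most half the weight, every leader has worst-case regret $\tilde\Omega(P_{K-2}^{1/3}H^{2/3})$ over $H$ rounds. We attain this rate up to logarithms and an additive term of the order of Hebbar and Langbort's full-information guarantee. For weights $(s+1)^{-\alpha}$ on a window of length $4\le B\le H$, with $1/2<\alpha<1$, the minimax regret in these games is

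$$\tilde\Theta\Big(\sqrt{BH}+B^{\frac{1-(2\alpha-1)^{K-2}}{3}}H^{2/3}\Big).$$

The number of types thus enters the exponent of the memory length.

## 1 Introduction

In a repeated Stackelberg game (SG), a leader (she) announces a mixed strategy in each round, and a follower (he) of unknown type reacts. Hebbar and Langbort [1] proposed that he should react to her *reputation*, a weighted average of her announcements. For quantal responding (QR) followers with memory $B$, they obtained $O(\sqrt{BH})$ regret over $H$ rounds. Their leader is told each follower's type. They asked whether the type could instead be estimated from quantal responses, as is done for best responses in [2].

Once types are hidden, the reputation determines what the leader can observe as well as what she earns. A leader known for one action may need to find out how a different reputation would be received. Building that reputation is slow and expensive. Quantal responses are analytic, so she could instead perturb her reputation slightly and extrapolate. But the population of followers changes while she experiments, and this can imitate the effect she is measuring. We therefore ask:

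**Q:** How much of the guarantee in [1] survives when the leader sees only what the followers do?

### 1.1 Road-map and Contributions

Section 2 recalls two known results. Section 3 defines the *order* $r$ of a game, which counts the derivatives needed for extrapolation, and the *price* $P_r$ of a memory. Section 4 contains our results. Throughout, the weights are known and non-increasing, and constants depend on the game.

- **A lower bound (Theorem 5).** In the coordination games of Section 3.1 with $K\ge3$ types, regret is $\tilde\Omega(P_{K-2}^{1/3}H^{2/3})$ whenever the current commitment has at most half the weight. Three types and a window of two rounds already rule out $\sqrt H$ regret.
- **An upper bound (Theorem 6).** Every QR game of order $r$ admits regret $\tilde O(P_r^{1/3}H^{2/3})$, plus a term of the order of the guarantee in [1]. The coordination games have order $K-2$.
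- **Sharp rates (Corollary 8).** We determine the regret in coordination games, up to logarithms, for both memory models of [1] and for truncated power laws with exponent $\alpha<1$. For $\alpha>1/2$, the coefficient of $H^{2/3}$ is polynomially smaller than the $B^{1/3}$ that best responders can force (Proposition 9).

### 1.2 Related Work

**Learning in Stackelberg Games.** Balcan et al. [2] obtained $H^{2/3}$ regret from the actions of memory-less best responders. Reductions to linear bandits improved this to $\tilde O(\sqrt H)$ [3, 4]. Wu et al. [5] showed that quantal responses help in recovering the payoffs of one fixed follower. Our leader knows the payoffs of all types, but faces an adversarial sequence of them.

**Online Learning with Memory.** The closest lower bound is that of Dekel et al. [6], who built on [7]. They proved that bandits with switching cost $B$ have regret $\tilde\Omega(B^{1/3}H^{2/3})$, which mini-batching [8] attains. Later work treats metric movement costs [9] and feedback graphs [10]. In those models the learner chooses the point of observation directly. Here she steers it through a filter, and arbitrarily small movements carry information about distant strategies. For full-information lower bounds, see [11, 12].

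**Techniques We Borrow.** Hiding a small gap under noise at all time scales is the idea of [6]. We implement it with fractionally integrated noise [13]. Our new step is to use the classical Abel–Gontcharoff polynomials [14], with nodes that track the reputation at different time scales. Our algorithm uses exploration at random times [2], derivative estimation by random perturbation [15], and Follow the Lazy Leader [16]. Its new ingredient is the nesting of perturbations at those same scales.

## 2 Preliminaries on online learning

Tildes hide powers of $\ln H$. We use two results from the literature.

**Proposition 1 (Kalai and Vempala [16]).** *Let $v$ be a continuous map from a compact set to $[0,1]^K$. Follow the Lazy Leader chooses each $\bar x_e$ from $\tilde g_1,\dots,\tilde g_{e-1}$ and its own randomness. Suitably tuned, it satisfies the following for every fixed sequence $\tilde g_1,\dots,\tilde g_n$ with $\|\tilde g_e\|_1\le A$, and every $x$:*

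$$\mathbb E\sum_{e=1}^n\langle v(x)-v(\bar x_e),\tilde g_e\rangle\le C\sqrt n,\qquad \mathbb E\,\#\{e:\bar x_{e+1}\ne\bar x_e\}\le C\sqrt n .$$

*Here $C$ depends only on $K$ and $A$.*

The second is needed only for our comparison with best responders.

**Proposition 2 (Dekel et al. [6, Section 5]).** *In a two-armed adversarial bandit with rewards in $[0,1]$, switching cost $m\ge1$ and horizon $H>6m$, an oblivious adversary can force expected regret $\tilde\Omega(m^{1/3}H^{2/3})$, switching costs included.*

## 3 Problem Setup

We write $\Delta_n$ for the probability simplex and $e_i$ for basis vectors. Unmarked norms are Euclidean. The positive constants $c,C$ may change from line to line. They depend only on the game, never on the memory weights or on $H$.

### 3.1 Single-shot Stackelberg game

A game consists of leader payoffs $U\in[0,1]^{N\times M}$, follower payoffs $V^1,\dots,V^K\in\mathbb R^{N\times M}$, and a rationality constant $\eta>0$. Facing $z\in\Delta_N$, type $k$ plays action $j$ with probability

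$$\mathcal Y(z)_{jk}=\frac{\exp(\eta\langle V^k_j,z\rangle)}{\sum_{j'}\exp(\eta\langle V^k_{j'},z\rangle)} .$$

Let $\mathcal N=\{d\in\mathbb R^K:\mathcal Y(z)d=0\text{ for all }z\in\Delta_N\}$. Changes to the population along $\mathcal N$ affect neither payoffs nor observations.

The **order** of the game is the least $r$ with the following property. For every $z\in\Delta_N$ and $d\notin\mathcal N$, some derivative of $\mathcal Y(\cdot)d$ along the simplex, of order between $0$ and $r$, is nonzero at $z$.

**Claim 3 (Finite order).** *Every game has order less than $KM^{K-1}$.*

In a **coordination game**, each player has actions $\{0,1\}$ and earns $1$ if the actions agree and $0$ otherwise. Type $k$ earns an extra $\beta_k$ for playing $1$. We require the biases $\beta_k$ to be distinct, with at least one positive and one negative.

In these games we identify a strategy with the probability of action $1$. Type $k$ responds with

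$$y^k(z)=\frac{q}{q+\psi_k},\qquad\text{where } q=e^{2\eta z},\quad \psi_k=e^{\eta(1-\beta_k)} .$$

Put $y_d=\sum_kd_ky^k$ for $d\in\mathbb R^K$. Against a population $\mu\in\Delta_K$, commitment $x$ with reputation $z$ earns

$$u_\mu(x,z)=xy_\mu(z)+(1-x)(1-y_\mu(z)).$$

Let $\mathcal Z=\{d:\sum_kd_k=0\}$, and define the *gap* $\Gamma(d)=y_d(0)+y_d(1)$ on $\mathcal Z$.

**Claim 4 (Coordination games).**

1. *The identity $y_d(z)=q\,p(q)/\prod_k(q+\psi_k)$ defines a linear bijection between $d\in\mathcal Z$ and polynomials $p$ of degree at most $K-2$. The game has order $K-2$, and some $d^*\in\mathcal Z$ has $\Gamma(d^*)=1$.*
2. *There are a fully mixed $\mu^*\in\Delta_K$ and a constant $\kappa>0$ such that, for all $\mu\in\Delta_K$, $x^*\in\{0,1\}$ and $x,z\in[0,1]$,*

$$u_\mu(x^*,x^*)-u_\mu(x,z)\ge(x^*-x)\,\Gamma(\mu-\mu^*)+\kappa\big[x(1-z)+(1-x)z\big].\tag{1}$$

All proofs are in the appendices.

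### 3.2 Repeated SG with action feedback

An oblivious adversary fixes types $g^1,\dots,g^H\in\{e_1,\dots,e_K\}$. The memory weights satisfy $a_0\ge a_1\ge\dots\ge0$ and $a_0>0$. As in [1], commitments $x^1,\dots,x^t$ give the reputation

$$z^t=\frac1{b_t}\sum_{s=0}^{t-1}a_sx^{t-s},\qquad b_t=\sum_{s=0}^{t-1}a_s ,$$

and the regret is

$$\mathrm{Regret}_M(H)=\max_{x\in\Delta_N}\sum_{t=1}^Hx^\top U\mathcal Y(x)g^t-\sum_{t=1}^H(x^t)^\top U\mathcal Y(z^t)g^t .$$

The leader knows the game, the weights and $H$. After round $t$ she sees only the action $j^t\sim\mathcal Y(z^t)g^t$. Let $\mathcal R^*(H)$ be the minimax expected regret over randomized leaders.

Showing her the whole vector $\mathcal Y(z^t)g^t$ would hide nothing. Distinct analytic response functions agree only on a null set, so an arbitrarily small random perturbation of $x^t$ would identify the follower's response function.

When types are revealed, [1] guarantees regret $O(\sqrt{H+\Theta_H})$, where $\Theta_H=\sum_{t\le H}b_t^{-1}\sum_{s<t}s\,a_s$. We need a different statistic of the memory. Set $w_s=a_s/b_H$ for $0\le s<H$, set $w_s=0$ for all other integers, and let $W(m)=\sum_{s<m}w_s$. The **prices** of the memory are

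$$P_0=1,\qquad P_{i+1}=S(P_i),\qquad\text{where } S(\ell)=\min_{m\in\mathbb N,\ m\ge\ell}\frac{m}{W(m)^2}.\tag{2}$$

The function $W$ is concave on the nonnegative integers, with $W(0)=0$ and $W(H)=1$. Hence $W(m)\ge m/H$ for $m\le H$, and $W(2m)\le2W(m)$. Also $1=P_0\le P_1\le\dots\le H$.

We have two goals.

**P1:** *Bound $\mathcal R^*(H)$ from below in terms of the memory weights.*

**P2:** *Design a leader who attains that bound.*

## 4 Main Results

### 4.1 Limits of learning from actions

**Theorem 5.** *Fix a coordination game with $K\ge3$ types. There are $c,H_0>0$ such that, for all $H\ge H_0$ and all non-increasing weights with $w_0\le1/2$,*

$$\mathcal R^*(H)\ge c\,\frac{P_{K-2}^{1/3}\,H^{2/3}}{(\ln H)^{3/2}} .$$

**Proof Sketch:** The population has a small gap of unknown sign and fluctuates at every time scale. By Claim 4, a change of population is invisible in round $t$ if its polynomial vanishes at $e^{2\eta z^t}$. So the two signs are hard to distinguish if some slowly varying polynomial with unit gap keeps a root at this moving point.

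We choose the polynomial so that its successive derivatives vanish at averages of this point over roughly $P_1,P_2,\dots$ rounds. Fast movements of the reputation then hardly change it. Up to logarithms, each unit of evidence costs the leader $P_{K-2}$ through the last term of (1). Detecting a gap $\epsilon$ costs about $P_{K-2}/\epsilon^2$, and ignoring it costs $\epsilon H$. Appendix B gives the full proof. $\square$

### 4.2 Learning with nested experiments

**Theorem 6.** *Fix any game of order $r\ge1$. For all $H\ge2$ and all non-increasing weights,*

$$\mathcal R^*(H)\le C\Big((P_r\ln H)^{1/3}H^{2/3}+\sqrt{\Theta_H}\Big).$$

*For a game of order $0$, we have $\mathcal R^*(H)\le C\sqrt{H+\Theta_H}$.*

**Proof Sketch:** A random perturbation held for $m$ rounds moves the reputation by about $W(m)$. Suppose that derivatives of order $i$ can be measured with constant variance in $P_i$ rounds. We hold a further perturbation for $m\ge P_i$ rounds and divide by its size. This measures derivatives of order $i+1$ with variance about $W(m)^{-2}$. Repetition restores constant variance after $m/W(m)^2$ rounds, which is the recursion (2).

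Derivatives up to order $r$ identify the population modulo $\mathcal N$. The leader runs this experiment at random times and feeds the results to Proposition 1. Appendix C gives the full proof. $\square$

In coordination games, Theorems 5 and 6 match up to logarithms whenever the term $\sqrt{\Theta_H}$ does not dominate.

### 4.3 Special models of memory

For the models below, the remaining term is also necessary. This follows from the block argument of [11, 12], adapted to our games.

**Proposition 7.** *In a coordination game, let $m$ be an integer with $1\le m\le H/4$ and $W(m)\le1/2$. Then the minimax regret is at least $c\sqrt{mH}$, even when types are revealed.*

**Corollary 8 (Sharp rates).** *Fix a coordination game with $K\ge3$ types, and let $H\ge\max\{H_0,B\}$.*

1. *For equal weights on a window of length $B\ge2$, and for discounted weights $a_s=\gamma^s$ with $B=(1-\gamma)^{-1}\ge3$, we have $\mathcal R^*(H)=\tilde\Theta(B^{1/3}H^{2/3})$.*
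2. *Let $B\ge4$, with $a_s=(s+1)^{-\alpha}$ for $s<B$ and $a_s=0$ otherwise. With constants that also depend on $\alpha$,*

$$\mathcal R^*(H)=\begin{cases}\tilde\Theta\big(B^{1/3}H^{2/3}\big),&0\le\alpha\le1/2,\\[3pt] \tilde\Theta\Big(\sqrt{BH}+B^{\frac{1-(2\alpha-1)^{K-2}}3}H^{2/3}\Big),&1/2<\alpha<1.\end{cases}$$

*With $K=2$ types, the regret is $\Theta(\sqrt{BH})$ in all these cases.*

For example, take $\alpha=3/4$. With three, four and five types, the coefficient of $H^{2/3}$ is $B^{1/6}$, $B^{1/4}$ and $B^{7/24}$. With three types and $B\ge\sqrt H$, hiding the types costs at most logarithmic factors.

These savings rely on the smoothness of the response.

**Proposition 9 (Best responders).** *There is a $2\times3$ game with three best-responding types whose minimax regret under action feedback is $\tilde\Omega(m^{1/3}H^{2/3})$, for every integer $1\le m<H/12$ with $W(m)<1/4$. For the weights of Corollary 8(2) and large $B\le H$, this is $\tilde\Omega(B^{1/3}H^{2/3})$ for every $0\le\alpha<1$.*

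## 5 Limitations and Future work

Our lower bound covers coordination games, which exist in every order. Other games of the same order may be easier, and we do not classify them. We show that the term $\sqrt{\Theta_H}$ is necessary for the memories in Corollary 8, and do not claim this for all weights.

A logarithmic gap remains between our bounds, and our constants may deteriorate quickly with the size of the game. The algorithm needs to know the weights. Like that of [1], it uses a non-convex optimization oracle, which we take to be exact.

## A Proofs for Auxiliary Results

### A.1 Proof of Claim 3

Fix $z$ and $d\notin\mathcal N$, and choose $z'$ and $j$ with $(\mathcal Y(z')d)_j\ne0$. Restrict $(\mathcal Yd)_j$ to the line $z+\lambda(z'-z)$ and multiply it by the $K$ positive logit denominators. The result is a nonzero linear combination of at most $n=KM^{K-1}$ exponentials in $\lambda$.

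By the Vandermonde determinant, its derivatives of orders $0,\dots,n-1$ cannot all vanish at $\lambda=0$. The same then holds for $(\mathcal Yd)_j$. $\square$

### A.2 Proof of Claim 4

Since the $\psi_k$ are distinct, the partial fraction identity $\sum_kd_k/(q+\psi_k)=p(q)/\prod_k(q+\psi_k)$ matches $\mathbb R^K$ with the polynomials of degree at most $K-1$. The coefficient of $q^{K-1}$ is $\sum_kd_k$, which gives the bijection. The polynomial $1$ has positive gap, and rescaling it gives $d^*$.

Suppose that $\mathcal Y(\cdot)d$ and its first $K-2$ derivatives vanish at $z$. The columns of $\mathcal Y$ sum to one, so $d\in\mathcal Z$. Its polynomial has a root of multiplicity $K-1$, so $d=0$. The polynomial $(q-e^{2\eta z})^{K-2}$ shows that fewer derivatives do not suffice.

The number $y^k(0)+y^k(1)-1$ has the sign of $\beta_k$. Hence some fully mixed $\mu^*$ has $y_{\mu^*}(0)+y_{\mu^*}(1)=1$, and then $u_\mu(1,1)-u_\mu(0,0)=\Gamma(\mu-\mu^*)$. Let $\kappa=\min_{k}\min_{z\in[0,1]}(y^k)'(z)>0$. Substituting $y_\mu(z)\le y_\mu(1)-\kappa(1-z)$ and $y_\mu(z)\ge y_\mu(0)+\kappa z$ into $u_\mu$ gives (1). $\square$

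### A.3 The cost of moving a reputation

Let $N=2$. Define the sets of rounds $\mathcal I=(H/4,H]$ and $\mathcal T=(H/2,H]$, and the total *mismatch*

$$D=\sum_{t=1}^H\big[x^t(1-z^t)+(1-x^t)z^t\big].$$

For a sequence $f$ on $\mathbb Z$, write $(\nabla_sf)^t=f^t-f^{t-s}$.

The coefficient of $x^\tau$ in $z^t$ is non-increasing in $t\ge\tau$. Thus, in passing from $z^{t-s}$ to $z^t$, only the $s$ newest commitments gain weight. It follows that

$$|z^t-z^{t-s}|\le b_s/b_t=W(s)/W(t).\tag{3}$$

For $t\in\mathcal I$ this is at most $4W(s)$.

**Lemma 10.** *Let $m$ be an integer with $1\le m\le H/4$ and $W(m)\le1/2$. Every sequence of commitments satisfies*

$$\sum_{t:\ t,\,t-u\in\mathcal I}|x^t-x^{t-u}|\le16D\qquad(1\le u\le m),\tag{4}$$

$$\sum_{t:\ t,\,t-s\in\mathcal I}(z^t-z^{t-s})^2\le C\Big(W(s)^2+\frac sm\Big)(m+D)\qquad(s\ge1).\tag{5}$$

**Proof:** For $x,x'\in[0,1]$ we have $x(1-x')+(1-x)x'\ge|x-x'|$. Expanding $z^t$ and using $a_s/b_t\ge w_s$ gives

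$$D\ge\sum_{t\le H}\sum_{s<t}w_s|x^t-x^{t-s}|.$$

For $u\le s<t$, monotonicity of the weights gives

$$w_s|x^t-x^{t-u}|\le w_s|x^t-x^{t-s}|+w_{s-u}|x^{t-u}-x^{t-s}|.$$

Summing over $s$ and $t$ yields $\sum_{t>u}(W(t)-W(u))|x^t-x^{t-u}|\le2D$. If $t-u>H/4$, concavity gives $W(t)-W(u)\ge\frac14(1-W(u))\ge\frac18$. This proves (4).

Let $x'$ and $x''$ be the restrictions of $x$ to $\mathcal I$ and to $[1,H/4]$, extended by zero to $\mathbb Z$. By (4), $\|\nabla_ux'\|_1\le D':=2m+16D$ for $u\le m$. The moving average $\bar x^t=\frac1m\sum_{u=0}^{m-1}(x')^{t-u}$ therefore satisfies

$$\|x'-\bar x\|_1\le D',\qquad\|\nabla_1\bar x\|_1\le D'/m.$$

Monotonicity gives $\|\nabla_sw\|_1=2W(s)$. Writing $*$ for convolution, we obtain

$$\|\nabla_s(w*x')\|_1\le\|\nabla_sw\|_1\|x'-\bar x\|_1+\|\nabla_s\bar x\|_1\le(2W(s)+s/m)D'.$$

We have $z^t=(w*x'+w*x'')^t/W(t)$, with numerator in $[0,1]$. On $\mathcal I$, both $(w*x'')^t\in[0,1]$ and $1/W(t)\in[1,4]$ are monotone. Their absolute differences at lag $s$ thus sum to at most $s$ and $3s$. Consequently

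$$\sum_{t:\ t,\,t-s\in\mathcal I}|z^t-z^{t-s}|\le4(2W(s)+s/m)D'+7s .$$

Each term on the left is at most $4W(s)\le 4$, and (5) follows. $\square$

### A.4 Proof of Proposition 7

Choose a constant $0<\nu\le\kappa/16$ with $\mu^*\pm\nu d^*\in\Delta_K$. Cut $\mathcal T$ into blocks of length $m$, the last possibly shorter. Let $G^t=\pm\nu$ be constant on each block, with independent fair signs, and let $G^t=0$ before $\mathcal T$. Draw the types independently from $\mu^*+G^td^*$.

Apply (1) with $x^*=\mathbf 1\{\sum_tG^t>0\}$, and then (4). The expected regret is at least

$$\mathbb E\Big[x^*\sum_{t\in\mathcal T}G^t-\sum_{t\in\mathcal T}x^{t-m}G^t+(\kappa-16\nu)D\Big].$$

The commitment $x^{t-m}$ precedes the block of $t$, so the second sum has mean zero. The first term has mean $\frac12\mathbb E|\sum_tG^t|$, which is at least $c\sqrt{mH}$ by Khintchine's inequality. $\square$

### A.5 Proof of Corollary 8

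In all cases $w_0\le1/2$ and $\Theta_H\le BH$. Moreover $W(m)\asymp\min\{1,(m/B)^{1-\alpha}\}$, where we take $\alpha=0$ in part 1. So Proposition 7 applies with some $m\asymp B$.

For $m\le B$ we have $m/W(m)^2\asymp B(m/B)^{2\alpha-1}$, and for $m\ge B$ we have $m/W(m)^2\asymp m$. If $\alpha\le1/2$, then $S(\ell)\asymp\max\{\ell,B\}$, so $P_r\asymp B$ for $r\ge1$.

If $\alpha>1/2$ and $\ell\le B$, then $S(\ell)\le B$ and $S(\ell)/B\asymp(\ell/B)^{2\alpha-1}$. Iterating gives $P_r\asymp B^{1-(2\alpha-1)^r}$.

Now apply Theorems 5 and 6 with $r=K-2$. For $K=2$, use the order-$0$ bound and Proposition 7. $\square$

### A.6 Proof of Proposition 9

The leader has actions $0,1$ and the follower has actions $0,1,\bot$. She earns $1$ if the actions agree. Every type earns $3/4$ from $\bot$, and type $k\in\{0,1\}$ earns $1$ if both players play $k$. All other payoffs, including those of the third type, are $0$. Ties are broken against $\bot$. Thus type $0$ plays $0$ when $z\le1/4$, type $1$ plays $1$ when $z\ge3/4$, and $\bot$ is played in all other cases.

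Take bandit rewards $f_0^t,f_1^t\in[0,1]$ on $\mathcal T$, and set them to zero earlier. Draw type $k\in\{0,1\}$ with probability $(1+f_k^t)/4$, and the third type otherwise. The constant commitment $k$ earns $\sum_t(1+f_k^t)/4$ in expectation.

Given a leader, let a bandit player pull arm $0$ when $z^t\le1/4$ and arm $1$ when $z^t\ge3/4$. In the remaining rounds, which we call idle, he keeps his previous arm, starting from an arbitrary one. His feedback suffices to simulate $j^t$. The leader earns nothing in idle rounds, and otherwise at most $(1+f_k^t)/4$, where $k$ is the arm pulled.

By (3), the reputation moves by at most $2W(m)<1/2$ over $m$ rounds of $\mathcal T$. So every change of arm but the first is directly preceded by $m$ idle rounds. Four times the leader's expected regret is therefore at least the bandit regret with switching cost $m$, minus $2m$. Proposition 2 finishes the proof, after we decrease $m$ by a polylogarithmic factor if that is needed to absorb the $2m$. For the power-law weights and large $B$, we can take $m\asymp B$. $\square$

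## B Proof of Theorem 5

Let $r=K-2\ge1$, and identify $\mathcal Z$ with the polynomials of degree at most $r$. Then $\Gamma(p)$ is a combination of $p(1)$ and $p(e^{2\eta})$ with positive coefficients.

### B.1 Preliminaries for Theorem 5

Given nodes $\zeta_1,\dots,\zeta_r\in[1,e^{2\eta}]$, define

$$F_r\equiv1,\qquad F_{i-1}(q)=\int_{\zeta_i}^qF_i(u)\,du\qquad(i=r,\dots,1).$$

The Abel–Gontcharoff polynomial $F_0$ has degree $r$ and bounded coefficients, and it vanishes at $\zeta_1$.

If all nodes equal the same endpoint $\zeta$ of $[1,e^{2\eta}]$, then $F_0=(q-\zeta)^r/r!$, which has nonzero gap. By continuity there is a constant $0<\delta_0\le1/32$ such that

$$|\Gamma(F_0)|\ge c\quad\text{if all nodes lie in }[1,e^{24\eta\delta_0}]\text{ or all lie in }[e^{2\eta(1-12\delta_0)},e^{2\eta}].\tag{6}$$

Let $m_0$ be the least integer with $W(m_0)>\delta_0$, and set $m=\min\{m_0,\lceil P_r\rceil\}$. Then $W(m-1)\le\delta_0$, so $m\le\delta_0H+1\le H/4$ for large $H$. Also $W(m)\le\max\{w_0,2\delta_0\}\le1/2$. Hence Lemma 10 applies.

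Since $S(\ell)\le2\max\{\ell,m_0\}/\delta_0^2$, we have $P_r\le(2/\delta_0^2)^rm_0$. Therefore

$$m\ge cP_r.\tag{7}$$

Cut $\mathcal T$ into blocks of length $m$, the last possibly shorter. Call a block *exposed* if the reputation in its first round lies in $[8\delta_0,1-8\delta_0]$, and *hidden* otherwise. Let $n_{\rm ex}$ be the number of exposed blocks.

**Lemma 11.** *For every sequence of commitments, $n_{\rm ex}\le C(1+D/m)$. To each round $t$ of a hidden block one can assign $p^t\in\mathcal Z$, depending only on $x^1,\dots,x^t$, such that*

$$y_{p^t}(z^t)=0,\qquad\Gamma(p^t)=1,\qquad\|p^t\|\le C.$$

*Moreover, if $h^t=d^*-p^t$ on hidden blocks and $h^t=0$ at all other integers, then*

$$\|\nabla_sh\|_2^2\le Cs\,(1+D/m)\qquad\text{for all }s\ge1.\tag{8}$$

**Proof:** Every round within distance $m-1$ of the start of a block lies in $\mathcal I$. By (3), its reputation is within $4\delta_0$ of that at the start. Each round of an exposed block therefore adds at least $\min\{z^t,1-z^t\}\ge4\delta_0$ to $D$. This bounds $n_{\rm ex}$.

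*Step 1: the scales.* Let $L_i=\min\{\lceil P_{i-1}\rceil,m\}$, so that $1=L_1\le\dots\le L_{r+1}=m$. For $i\le r$ we have

$$W(s)^2\le2s/L_{i+1}\qquad\text{for all integers }s\ge L_i.\tag{9}$$

Indeed, if $L_i=m$, the right side exceeds $1$. Otherwise $s\ge P_{i-1}$, and (2) gives $W(s)^2\le s/P_i\le2s/L_{i+1}$.

*Step 2: the nodes.* Put $q^t=e^{2\eta z^t}$. For $t\in\mathcal T$, let

$$\zeta_i^t=\frac1{L_i}\sum_{u=0}^{L_i-1}q^{t-u}.$$

In particular $\zeta_1^t=q^t$. We claim that, for all $s\ge1$,

$$\sum_{t:\ t,\,t-s\in\mathcal T}(\zeta_i^t-\zeta_i^{t-s})^2\le\frac{Cs(m+D)}{L_{i+1}}.\tag{10}$$

For $s\ge L_i$, this follows from Jensen's inequality, (5) and (9), since $q$ is Lipschitz in $z$.

For $s<L_i$, use $\zeta_i^t-\zeta_i^{t-1}=(q^t-q^{t-L_i})/L_i$. By Cauchy–Schwarz, the sum at lag $s$ is at most $s^2$ times the sum at lag $1$. Applying (5) and (9) at lag $L_i$ bounds it by $(s/L_i)^2\cdot CL_i(m+D)/L_{i+1}$, which gives (10).

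*Step 3: sensitivity to each node.* Let $\rho_i=8\eta e^{2\eta}W(L_i)$, which is non-decreasing in $i$. By (3), every node vector $\zeta^t$ lies in the convex set

$$\mathcal C=\{\zeta\in[1,e^{2\eta}]^r:\ |\zeta_i-\zeta_1|\le\rho_i\text{ for all }i\}.$$

On $\mathcal C$, downward induction on $i=r,\dots,1$ shows that

$$|F_i(q)|\le\prod_{j=i+1}^r2\rho_j\qquad\text{whenever }|q-\zeta_1|\le\rho_i.$$

For the inductive step, the integral defining $F_{i-1}(q)$ runs over an interval of length at most $2\rho_i$ that lies within $\rho_i$ of $\zeta_1$.

The polynomial $F_i$ does not involve $\zeta_i$, so $\partial F_{i-1}/\partial\zeta_i$ is the constant $-F_i(\zeta_i)$. Hence $\partial F_0/\partial\zeta_i$ is this constant times an $(i-1)$-fold integral of $1$, which has bounded coefficients. Using (9), we obtain on $\mathcal C$

$$\Big\|\frac{\partial F_0}{\partial\zeta_i}\Big\|^2\le C\prod_{j=i+1}^rW(L_j)^2\le C\prod_{j=i+1}^r\frac{L_j}{L_{j+1}}=\frac{CL_{i+1}}m.$$

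The factor $L_{i+1}$ cancels the one in (10). Let $F_0^t$ be the polynomial with nodes $\zeta^t$. Integrating along segments in $\mathcal C$ gives

$$\sum_{t:\ t,\,t-s\in\mathcal T}\|F_0^t-F_0^{t-s}\|^2\le Cs\,(1+D/m).\tag{11}$$

*Step 4: normalization.* On a hidden block, (6) applies by the first paragraph of this proof. Set $p^t=F_0^t/\Gamma(F_0^t)$. This polynomial is bounded, has unit gap, and vanishes at $q^t$.

If $t$ and $t-s$ both lie in hidden blocks, then (6) gives $\|h^t-h^{t-s}\|\le C\|F_0^t-F_0^{t-s}\|$. If neither does, the difference is zero. The hidden rounds form at most $n_{\rm ex}+1$ intervals, so at most $2s(n_{\rm ex}+1)$ values of $t$ remain. Each of these contributes at most $C$. Together with (11), this proves (8). $\square$

### B.2 The adversary

We construct a distribution over type sequences that does not depend on the leader. It then suffices to bound the expected regret of every deterministic leader.

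Let $\mathsf B$ be the backshift, $(\mathsf Bf)^t=f^{t-1}$, and define powers of $1-\mathsf B$ by the binomial series. For small constants $c_0$ and $c_1$, chosen in that order, set

$$\sigma=c_0/\ln H,\qquad\epsilon=c_1(m/H)^{1/3}(\ln H)^{-3/2}.$$

Draw the following independently:

- a fair sign $\vartheta\in\{-1,+1\}$;
- standard Gaussian vectors $\xi^t$ in $\ker\Gamma\subset\mathcal Z$ for $t\in\mathcal T$, with $\xi^t=0$ earlier;
- one $N(0,\sigma^2)$ variable per block, whose value in round $t$ we denote by $G^t$.

Let $\Xi=\sigma(1-\mathsf B)^{-1/2}\xi$. Put $\mu^t=\mu^*$ before $\mathcal T$, and

$$\mu^t=\mu^*+\Xi^t+(G^t+\vartheta\epsilon)\,d^*\qquad(t\in\mathcal T).$$

Fix a constant $0<\nu\le\kappa/32$ so small that $\mu^t\in\Delta_K$ whenever $\|\Xi^t\|$, $|G^t|$ and $\epsilon$ are at most $\nu$. We take $c_1\le\nu$. Let $\mathcal G$ be the event that $\|\Xi^t\|\le\nu$ and $|G^t|\le\nu$ for all $t\in\mathcal T$.

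The coefficients of $(1-\mathsf B)^{-1/2}$ are $\binom{2s}s4^{-s}\le(s+1)^{-1/2}$. So each coordinate of $\Xi^t$ has variance at most $\sigma^2(1+\ln H)$. For small $c_0$, Gaussian tails and a union bound give $\mathbb P(\mathcal G^c)\le H^{-4}$.

On $\mathcal G$, the adversary draws the types independently from $\mu^1,\dots,\mu^H$. Otherwise it draws them from $\mu^*$.

We analyze an auxiliary interaction in which $j^t$ is always Bernoulli with parameter $y_{\mu^t}(z^t)$, clipped to $[0,1]$. Given $\vartheta$ and any noise in $\mathcal G$, the commitments and actions have the same law as in the real interaction. Write $\mathbb E_\pm$ for expectations in the auxiliary interaction given $\vartheta=\pm1$.

### B.3 What the leader can learn

Set $p^t=0$ outside hidden blocks, and define $O^t=\mu^t-\vartheta\epsilon p^t$. Let $\mathbb P_\pm$ be the laws of the transcript $(O^t,j^t)_{t\le H}$. By Lemma 11, $y_{O^t}(z^t)=y_{\mu^t}(z^t)$. So, given $O^t$ and the earlier transcript, the law of $j^t$ does not depend on $\vartheta$.

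For $t\in\mathcal T$, the components of $O^t-\mu^*$ in $\ker\Gamma$ and along $d^*$ are

$$\Xi^t+\vartheta\epsilon h^t\qquad\text{and}\qquad G^t+\vartheta\epsilon\,\mathbf 1\{\text{the block of }t\text{ is exposed}\}.$$

The earlier transcript determines $x^1,\dots,x^t$. It therefore determines the indicator and all values of $h$ up to round $t$.

Apply the causal, invertible filter $(1-\mathsf B)^{1/2}$ to the first component. Its value in round $t$ becomes $\sigma\xi^t+\vartheta\epsilon((1-\mathsf B)^{1/2}h)^t$, where $\xi^t$ is independent of the past. The second component involves a fresh Gaussian at the start of each block and then repeats. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{2\epsilon^2}{\sigma^2}\,\mathbb E_+\Big[\|(1-\mathsf B)^{1/2}h\|_2^2+n_{\rm ex}\Big].$$

The Fourier series of $|\sin(\omega/2)|$ can be written as

$$|1-e^{\mathrm i\omega}|=\sum_{s\ge1}\frac4{\pi(4s^2-1)}\,|1-e^{\mathrm is\omega}|^2.$$

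By Parseval's identity, $\|(1-\mathsf B)^{1/2}h\|_2^2\le\sum_{s\ge1}s^{-2}\|\nabla_sh\|_2^2$. We use (8) for $s\le H$, and $\|\nabla_sh\|_2^2\le CH$ for $s>H$. This yields

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\epsilon^2(\ln H)^3\big(1+\mathbb E_+[D]/m\big),\tag{12}$$

where $C$ does not depend on $c_1$.

### B.4 The regret

Let $R_\pm$ be the real expected regret given $\vartheta=\pm1$, and let $x^*=(1+\vartheta)/2$. Condition on noise in $\mathcal G$. Then $g^t$ has law $\mu^t$ and is independent of $x^1,\dots,x^t$. By (1), (4) and $16\nu\le\kappa/2$, the conditional expected regret is at least the conditional mean of

$$\epsilon\sum_{t\in\mathcal T}|x^*-x^t|+\sum_{t\in\mathcal T}(x^*-x^{t-m})G^t+\frac\kappa2D.$$

In the auxiliary interaction the middle sum has mean zero, because $x^{t-m}$ precedes the block of $t$. The whole expression has $L^2$ norm $O(H)$, and the real regret is at least $-H$. So the event $\mathcal G^c$ changes these expectations by $O(1/H)$. For large $H$ we conclude that

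$$R_\pm\ge\epsilon\,\mathbb E_\pm\sum_{t\in\mathcal T}|x^*-x^t|+\frac\kappa2\,\mathbb E_\pm[D]-1.$$

If $\mathbb E_+[D]\ge\epsilon H$, then $R_++R_-\ge\kappa\epsilon H/2-2$.

Otherwise, the bound in (12) is at most $C(c_1^2+c_1^3)$, which is at most $1/2$ for small $c_1$. Pinsker's inequality then gives $\mathbb E_+[1-x^t]+\mathbb E_-[x^t]\ge1/2$ for every $t$. Hence $R_++R_-\ge\epsilon H/4-2$.

In both cases the expected regret $(R_++R_-)/2$ is at least $c\epsilon H$ for $H\ge H_0$. The theorem follows from (7). $\square$

## C Proof of Theorem 6

Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. We assume $r\ge1$ until the last paragraph.

### C.1 Preliminaries for Theorem 6

**Lemma 12.** *There are an integer $Q\le CP_r\ln H$, a nonempty set $T_0\subseteq\{1,\dots,Q\}$, and a randomized experiment lasting $Q$ rounds with the following property. Started after any round $t_0\le H-Q$ and any history, it returns $\hat g\in[-2,2]^K$ with*

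$$\Big\|\mathbb E[\hat g]-\frac1{|T_0|}\sum_{u\in T_0}\Pi g^{t_0+u}\Big\|_\infty\le H^{-2}.$$

**Proof:** *Step 1: the experiment.* For $1\le i\le r$, let $m_i$ attain the minimum defining $P_i=S(P_{i-1})$. Then $m_1\le\dots\le m_r$ and $W(m_i)^{-2}=P_i/m_i\le P_i/P_{i-1}$. Let $\ell_i$ be the power of two in $[m_i,2m_i)$. Put $A_i=\prod_{j=i}^rW(\ell_j)^{-1}$ and $A_{r+1}=1$. Telescoping gives

$$\ell_iA_i^2\le2P_r\qquad(1\le i\le r).\tag{13}$$

Let $Q$ be a multiple of $\ell_r$, to be fixed below. For each level $i$, cut the $Q$ rounds into blocks of length $\ell_i$. For each block, draw an independent uniform vertex of $\Delta_N$. In each round, play

$$(1-r\lambda)e_N+\lambda\sum_{i=1}^r\xi_i,$$

where $\xi_i$ is the current draw of level $i$, and $\lambda\le1/r$ is a small positive constant.

Let $T_0$ consist of the rounds whose position $\alpha_i\in\{1,\dots,\ell_i\}$ in the current level-$i$ block exceeds $\ell_i/2$ for every $i$. Each level requires at most one binary digit of $u-1$ to equal $1$, so $|T_0|\ge2^{-r}Q$.

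*Step 2: an unbiased estimate in one round.* Fix a round $t\in t_0+T_0$ and all draws other than the $r$ current ones. Then

$$z^t=z^\circ+\sum_{i=1}^r\delta_i(\xi_i-e_N),\qquad\delta_i=\lambda\frac{W(\alpha_i)}{W(t)}\in\Big[\frac\lambda2W(\ell_i),\ \lambda\Big].$$

Here $z^\circ\in\Delta_N$ is the reputation that would result if all current draws were $e_N$. Define

$$\chi_{i,n}=\frac N{\delta_i}\big(\mathbf 1\{\xi_i=e_n\}-\mathbf 1\{\xi_i=e_N\}\big)\quad(n<N),\qquad\chi_{i,N}=N\,\mathbf 1\{\xi_i=e_N\}.$$

For $n<N$, multiplying by $\chi_{i,n}$ and averaging over $\xi_i$ takes a difference quotient in direction $e_n-e_N$. For $n=N$, it evaluates at $\xi_i=e_N$.

For $\mathbf n\in\{1,\dots,N\}^r$, let $\chi_{\mathbf n}=\prod_i\chi_{i,n_i}$. Let $J$ be the vertical stack of the matrices $J_{\mathbf n}=\mathbb E_{\xi_1,\dots,\xi_r}[\chi_{\mathbf n}\mathcal Y(z^t)]$. The leader can compute $J$, and it does not depend on the current draws.

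Each $J_{\mathbf n}$ is an average of one derivative of $\mathcal Y$ over points of $\Delta_N$ within $2r\lambda$ of $z^\circ$. Every mixed derivative of order at most $r$ in the directions $e_n-e_N$ occurs. By the definition of order and compactness, the stack of exact derivatives at $z^\circ$ is bounded below on $\mathcal N^\perp$, uniformly in $z^\circ$. For small $\lambda$, uniform continuity then gives $\|Jd\|\ge c\|d\|$ on $\mathcal N^\perp$.

Since $J$ vanishes on $\mathcal N$, its pseudoinverse satisfies $J^+J=\Pi$ and $\|J^+\|\le C$. Define

$$\hat g^t=J^+\big(\chi_{\mathbf n}\,e_{j^t}\big)_{\mathbf n}.$$

For $0\le i\le r$, let $X_i^t$ be the average of $\hat g^t$ over $j^t$ and $\xi_1,\dots,\xi_i$, with all other draws fixed. The averaged levels produce difference quotients, which are bounded because $\mathcal Y$ is smooth. Each remaining level $j$ contributes a factor of at most $N/\delta_j$. Hence

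$$X_r^t=\Pi g^t,\qquad\|X_i^t\|\le CA_{i+1},\qquad\|\hat g^t\|\le CA_1.$$

*Step 3: concentration.* With $t$ ranging over $t_0+T_0$, write

$$\sum_t(\hat g^t-\Pi g^t)=\sum_t(\hat g^t-X_0^t)+\sum_{i=1}^r\sum_t(X_{i-1}^t-X_i^t).$$

Given all the draws, the first sum on the right has independent, mean-zero terms bounded by $CA_1$.

In the $i$-th inner sum, group the terms by level-$i$ block. Each group is bounded by $C\ell_iA_i$. It has mean zero over that block's draw when all other draws are fixed, and earlier groups do not involve this draw. So the $Q/\ell_i$ groups are martingale differences.

By (13), the squared increment bounds total at most $CQP_r$ in each of the $r+1$ sums. By Azuma's inequality, the average of the $\hat g^t$ is within $1$ of the average of the $\Pi g^t$ in every coordinate, except with probability $Ce^{-cQ/P_r}$.

Let $\hat g$ be the average of the $\hat g^t$, clipped to $[-2,2]^K$. Since $\|\Pi g^t\|_\infty\le1$, clipping occurs only on the exceptional event. There it changes the value by at most $CA_1\le C\sqrt H$. Taking $Q$ of order $P_r\ln H$, with a large enough constant, proves the lemma. $\square$

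### C.2 The algorithm and its regret

Let $\theta=\sum_ssw_s=\sum_{t\ge1}(1-W(t))$, so that $\theta\le H-1$. Since $w$ is non-increasing, it is a mixture of uniform distributions on sets $\{0,\dots,k-1\}$ with $k\le H$. For each such set, $\sum_{s<k}(H-s)s\ge\frac H3\sum_{s<k}s$. Therefore

$$\Theta_H\ge\sum_s(H-s)\,s\,w_s\ge\theta H/3.\tag{14}$$

Set $E=\lceil\max\{2Q^{2/3}H^{1/3},\theta\}\rceil$. If $E>H$, then $Q\ge cH$ and the theorem is trivial. Otherwise $E\ge2Q$, and we use $n=\lfloor H/E\rfloor$ epochs of length $E$. Let $v(x)=\mathcal Y(x)^\top U^\top x$, which lies in $[0,1]^K\cap\mathcal N^\perp$.

In epoch $e$, the leader proceeds as follows.

1. She obtains a base commitment $\bar x_e$ from Proposition 1, applied to $v$ and $\tilde g_1,\dots,\tilde g_{e-1}$.
2. She runs the experiment once, at a uniformly random one of its $E-Q+1$ possible positions, and obtains $\hat g$. In all other rounds she plays $\bar x_e$.
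3. She picks $k\in\{1,\dots,K\}$ uniformly and sets $\tilde g_e=\pm2Ke_k$ with probabilities $(2\pm\hat g_k)/4$.

In any leftover rounds she keeps the last base commitment. Let $\bar x^t$ denote the base commitment in round $t$.

*Regret of the base commitments.* By Lemma 12, the mean of $\hat g$ given the history before epoch $e$ is within $H^{-2}$ of $\Pi\bar g_e$ in each coordinate. Here $\bar g_e$ is a deterministic average of the epoch's types, with all weights at most $1/(E-Q+1)$. As $E\ge2Q$, this implies

$$\Big\|E\bar g_e-\sum_{t\in\text{epoch }e}g^t\Big\|_1\le4Q.$$

Proposition 1 needs inputs that are independent of the learner's randomness, and this is the purpose of step 3. The conditional law of $\tilde g_e$ is an affine function of the conditional mean of $\hat g$. It is therefore within total variation $H^{-2}$ of a fixed law with mean $\Pi\bar g_e$, whatever the history and the randomness of Follow the Lazy Leader.

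We may thus couple the $\tilde g_e$ with independent draws from these fixed laws, which are also independent of that randomness. The coupling fails with probability at most $1/H$. Since $\langle v(x),\Pi g\rangle=\langle v(x),g\rangle$, Proposition 1 gives, for every $x$,

$$\mathbb E\sum_{t=1}^H\langle v(x)-v(\bar x^t),g^t\rangle\le C(E\sqrt n+nQ).$$

It also shows that the number $n_{\rm sw}$ of changes of base commitment has $\mathbb E[n_{\rm sw}]\le C\sqrt n$.

*Cost of experiments and memory.* The payoff is Lipschitz in the commitment and the reputation. So in round $t$ it differs from $\langle v(\bar x^t),g^t\rangle$ by at most $C(\|x^t-\bar x^t\|_1+\|z^t-\bar x^t\|_1)$. The first of these terms sums to at most $2nQ$.

For the second, the identity $z^t=\sum_{s<t}w_sx^{t-s}+(1-W(t))z^t$ gives

$$\|z^t-\bar x^t\|_1\le\sum_{s<t}w_s\big(\|x^{t-s}-\bar x^{t-s}\|_1+\|\bar x^{t-s}-\bar x^t\|_1\big)+2(1-W(t)).$$

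Each change of base commitment separates at most $s$ pairs of rounds at lag $s$. So the right side sums over $t$ to at most $2nQ+2\theta n_{\rm sw}+2\theta$.

Using $\theta\le E$, we obtain

$$\mathbb E[\mathrm{Regret}_M(H)]\le C\big(nQ+\sqrt{EH}\big)\le C\big(Q^{1/3}H^{2/3}+\sqrt{\theta H}\big).$$

With (14) and $Q\le CP_r\ln H$, this proves the theorem for $r\ge1$.

*Order zero.* If $r=0$, then $\mathcal Y(z)^+\mathcal Y(z)=\Pi$ and $\|\mathcal Y(z)^+\|\le C'$ for all $z$, where $C'$ depends only on the game. The leader always plays her base commitment, and takes $\hat g=\mathcal Y(z^t)^+e_{j^t}$ at a uniformly random round of each epoch. Its conditional mean is exactly the epoch average of $\Pi g^t$. In step 3 she sets $\tilde g_e=\pm C'Ke_k$ with probabilities $(C'\pm\hat g_k)/(2C')$. The same analysis, with $Q=0$ and $E=\lceil1+\theta\rceil$, gives expected regret at most $C\sqrt{EH}\le C\sqrt{H+\Theta_H}$. $\square$
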